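\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{From class-collapsing to class-merging:\\ the margin loss with noisy labels and more classes than dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise is known to make the margin loss and the triplet loss send each class to a single point. The known proofs place the classes at the vertices of a regular simplex, which needs almost as many dimensions as classes. We ask what happens in a fixed dimension $m$. For the margin loss with equally many positive and negative pairs and a shared learned boundary, we prove that noise sends \emph{different} classes to exactly the same point, although the embedding is unconstrained. Let $\eps$ be the rate of false positive pairs, and let the number of classes grow. For $\eps\ge\frac12$ the optimal configuration is a simplex, with only $m+1$ points. For $(\frac12+o(1))m^{-1/3}<\eps<\frac12-\frac3m$, every optimal embedding takes exactly $2m$ values, the vertices of a cross-polytope. The lower threshold is sharp, including the constant $\frac12$. Below it the number of values jumps to at least $m^{1.15}$, and to $\Omega(m^{4/3})$ in infinitely many dimensions. Under the same noise, the triplet loss keeps almost all pairs of classes apart, even when there are exponentially many classes.
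\end{abstract}

\section{Introduction}

An embedding is useful for retrieval when samples of one class lie closer to each other than to samples of other classes. The contrastive loss~\cite{hadsell}, the triplet loss~\cite{schroff} and the margin loss~\cite{wu} encode this requirement with hinge penalties. With clean labels, all three can be driven to zero in any dimension.

Levi, Xiao, Wang and Darrell~\cite{levi} studied the last two losses with random labels. They showed that noise removes the freedom left by the hinges, so that each class collapses to a point. Their proofs minimize the loss of each anchor separately, and these separate minima are compatible when the $t$ classes can be placed at equal distances. This requires dimension $m\ge t-1$. In that regime the variation inside a class is lost, but the classes remain perfectly separated. Retrieval systems, however, are often trained with many thousands of classes in a few hundred dimensions. Does the optimal embedding still tell the classes apart?

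We show that for the margin loss, sampled with one negative pair per positive pair, it does not. A false positive pair pulls two unrelated samples together, so a false positive rate $\eps$ acts as a price of $\eps$ per unit of variance of the embedding. The price for placing two classes at the same point is bounded. In suitable units, stacking all the classes on the $2m$ vertices of a cross-polytope costs $1/(2m)$. Making room for many more points takes additional variance of about $m^{-2/3}$, and so costs $\eps m^{-2/3}$. We prove that this comparison decides the global optimum. Above $\eps\approx\frac12m^{-1/3}$ the cross-polytope is the only optimal configuration, until the simplex replaces it near $\eps=\frac12$. We also prove that the triplet loss avoids this effect. Thus the two losses, which have the same optima in the setting of~\cite{levi}, differ sharply in lower dimension.

\section{Related Work}

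\textbf{Embedding losses under noise.} We use the noise model and the squared-distance losses of~\cite{levi}, where easy positive sampling~\cite{xuan} is analysed as a remedy for collapse inside a class. Le and Odobez~\cite{le} consider the same noise with one negative per positive. They give sufficient conditions for the minimizers of unhinged losses to survive it, and discuss the hinged margin loss locally. Our results concern the global minimizers of the hinged loss, and show a dependence on the dimension that appears in neither analysis.

\textbf{Neural collapse.} The simplex also describes the optima of cross-entropy and supervised contrastive losses~\cite{papyan,graf}. With more classes than dimensions, low-temperature cross-entropy leads to packing problems in which each class has its own point~\cite{jiang}. The cross-polytope appears there when there are at most $2m$ classes~\cite{alcala}. Merging of distinct classes is known for the rare classes of an imbalanced dataset~\cite{fang}. Here the classes are balanced, and the number of occupied points does not depend on the number of classes.

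\textbf{Codes and energies.} Rankin~\cite{rankin} showed that at most $2m$ unit vectors in $\R^m$ have pairwise non-positive inner products. The closest work to ours mathematically is that of Balla~\cite{balla}, who proved that the maximum stays $(2+o(1))m$ when inner products up to $o(m^{-2/3})$ are allowed. The exponent in our threshold has the same origin, and Claim~\ref{c:three} is a three-point positivity argument in the same spirit. We need more than a bound on codes, since our points may have arbitrary norms and weights and may violate the separation constraint at a price. In this larger class we identify the exact minimizer and the leading constant of the transition. The competing configurations are due to Cameron, Goethals and Seidel~\cite{cgs}.

On the unit sphere and at $\eps=\frac12$, our energy is a multiple of the $1$-frame potential, whose minimizers were found by Ehler and Okoudjou~\cite{ehler}. The second-moment bound behind that result is one of our ingredients, but alone it does not reach small $\eps$. In Euclidean space, simplices are known to minimize certain power-law interaction energies~\cite{lim,dlm}, and cross-polytopes serve as competitors in~\cite{davies}.

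\section{Preliminaries}

Let $X$ be a finite set divided into classes $X_1,\dots,X_t$ of equal size, and let $1/t<p<1$. A labelled sample is a pair $(x,Y)$ with $x$ uniform in $X$. The label $Y$ is the class of $x$ with probability $p$, and otherwise it is uniform among the other $t-1$ labels. Pairs and triplets consist of independent labelled samples. As in~\cite{levi}, we minimize the expected loss over all maps $f:X\to\R^m$.

\textbf{Notation:} We write $r_+=\max(r,0)$, $r_-=(-r)_+$ and $D_{ij}=\|f(x_i)-f(x_j)\|^2$. Two samples of the same class, or of different classes, receive equal labels with respective probabilities
\[
\pi_s=p^2+\frac{(1-p)^2}{t-1},\qquad \pi_d=\frac{1-\pi_s}{t-1}<\pi_s .
\]
We measure the noise by
\[
\eps=\frac{1-\pi_s}{1-\pi_d}\in(0,1).
\]
Thus $\eps=1-p^2+O(1/t)$. Up to $O(1/t)$, it is the probability that a pair with equal labels comes from different classes. When $t$ varies we keep $\eps$ fixed.

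Fix a margin $\alpha>0$. The two objectives are
\begin{align*}
\mathbb O_{mar}(f,\beta)&=\E\big[(D_{12}-\beta+\alpha)_+\mid Y_1=Y_2\big]+\E\big[(\beta-D_{12}+\alpha)_+\mid Y_1\ne Y_2\big],\\
\mathbb O_{trip}(f)&=\E\big[\mathbf 1_{Y_1=Y_2\ne Y_3}\,(D_{12}-D_{13}+\alpha)_+\big].
\end{align*}
We call $f$ \emph{optimal} if $(f,\beta)$ minimizes $\mathbb O_{mar}$ for some $\beta\in\R$.

Two choices in $\mathbb O_{mar}$ differ from Theorem~2 of~\cite{levi}. First, the learned boundary $\beta$ is shared by all anchors. Second, positive and negative pairs have equal total weight, as they do when each anchor is given one random positive and one random negative. The second choice matters: an unweighted sum over all pairs would replace $\eps$ by $\eps/(t-1)$ in the cost of a pair from different classes.

\section{Class-merging}

Following~\cite{levi}, an embedding is \emph{class-collapsing} if it is constant on each class. We say that it \emph{merges} two classes if it sends both to one point. To quantify merging, let $\mathrm{col}(f)=\PP(f(x_1)=f(x_2))$. An embedding takes at least $1/\mathrm{col}(f)$ distinct values.

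\subsection{Optimal solutions as ground states}

With clean labels the minimum of $\mathbb O_{mar}$ is zero, and every minimizer keeps different classes at squared distance at least $2\alpha$. With noise the problem becomes one of energy minimization. For $x,y\in\R^m$ and a probability measure $\mu$ on $\R^m$, define
\[
K(x,y)=1-\tfrac12\|x-y\|^2,\qquad W=(1-\eps)K_++\eps K_-,\qquad I(\mu)=\iint W\,d\mu\,d\mu .
\]

\begin{theorem}\label{t:red}
Let $t>m+1$. Optimal embeddings exist. An embedding $f$ is optimal if and only if it equals $\sqrt\alpha\,z_k$ on each $X_k$, where $(z_1,\dots,z_t)$ minimizes the energy $I$ of the empirical measure among all $t$-tuples in $\R^m$. One may take $\beta=\alpha$.
\end{theorem}

The proof is in Appendix A. So class-collapsing persists in low dimension. For $\beta=\alpha$ the margin loss is the contrastive loss with margin $2\alpha$, in the form used in~\cite{levi}. Theorems~\ref{t:red}--\ref{t:low} therefore hold for that loss too.

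\subsection{The three noise regimes}

The following theorems are proved in Appendices B and C.

\begin{theorem}\label{t:simplex}
Let $\eps\ge\frac12$, and let $t>m+1$ be a multiple of $m+1$. An embedding is optimal if and only if it sends $t/(m+1)$ whole classes to each vertex of a regular simplex with edge length $\sqrt{2\alpha}$.
\end{theorem}

A \emph{cross-polytope of radius $R$} is an isometric copy of $\{\pm Re_1,\dots,\pm Re_m\}$.

\begin{theorem}\label{t:cross}
Suppose that
\begin{equation}\label{e:range}
\max\Big\{\tfrac12m^{-1/3}+7m^{-2/3},\ 6m^{-1/2}\Big\}<\eps<\tfrac12-\tfrac3m .
\end{equation}
\begin{enumerate}
\item The minimizers of $I$ among all probability measures on $\R^m$ are exactly the uniform measures on cross-polytopes of radius $1$.
\item If $2m$ divides $t$, an embedding is optimal if and only if it sends $t/(2m)$ whole classes to each vertex of a cross-polytope of radius $\sqrt\alpha$.
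\item For every $t\ge t_0(m,\eps)$, the image of each optimal embedding is such a cross-polytope. Each vertex receives $(1+o(1))t/(2m)$ classes as $t\to\infty$.
\end{enumerate}
\end{theorem}

The left side of \eqref{e:range} is $(\frac12+o(1))m^{-1/3}$. The constant $\frac12$ cannot be lowered, and the change at the threshold is abrupt.

\begin{theorem}\label{t:low}
Let $\frac12\le\zeta<1$, $m\ge m_0(\zeta)$, $0<\eps\le\frac\zeta2m^{-1/3}$ and $t\ge t_0(m,\eps)$. Then every optimal embedding satisfies $\mathrm{col}(f)\le m^{-1.15}$. If $m=q^3-q^2+q$ for a prime power $q$, then $\mathrm{col}(f)\le C(1-\zeta)^{-1}m^{-4/3}$, where $C$ is an absolute constant.
\end{theorem}

\subsection{The triplet loss}

Call a triplet \emph{clean} if $x_1,x_2$ belong to one class and $x_3$ to another. Let $\mathrm{err}(f)$ be the fraction of clean triplets with $D_{13}\le D_{12}$. The optimal embeddings in Theorem~\ref{t:cross}(2) have $\mathrm{err}(f)=(\frac t{2m}-1)/(t-1)$, which tends to $1/(2m)$ as $t$ grows. In Appendix D we prove that the triplet loss does much better.

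\begin{theorem}\label{t:trip}
If $2\le t\le e^{m/36}$, then every minimizer $f$ of $\mathbb O_{trip}$ satisfies
\[
\mathrm{err}(f)\le\frac{6\eps}{1-\eps}\sqrt{\frac{\ln t}{m}}\cdot\frac1{t-1}.
\]
\end{theorem}

For fixed $\eps$ and $t=\lfloor e^{m/36}\rfloor$, this bound is exponentially small in $m$.

\section{Examples}\label{s:ex}

\subsection{The competing configurations}

Write $\sigma^2(\mu)=\frac12\iint\|x-y\|^2d\mu\,d\mu$ for the variance of $\mu$. Since $W=K_+-\eps K$,
\begin{equation}\label{e:split}
I(\mu)=\iint K_+\,d\mu\,d\mu+\eps\,(\sigma^2(\mu)-1).
\end{equation}
For the uniform measure on $n$ points at mutual distances at least $\sqrt2$, the first term is $1/n$.

For each prime power $q$ there are $(q+1)(q^3+1)$ unit vectors in dimension $q^3-q^2+q$ whose pairwise inner products are $-1/q$ and $1/q^2$ (\cite{cgs}; see also \cite[Table 1]{ck}). They come from a generalized quadrangle. After scaling to squared norm $q^2/(q^2-1)$, their minimal distance is $\sqrt2$. Formula \eqref{e:split} gives the following values.

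\begin{center}
\begin{tabular}{llll}
\toprule
configuration & points & $\sigma^2-1$ & energy\\
\midrule
simplex & $m+1$ & $-1/(m+1)$ & $(1-\eps)/(m+1)$\\
cross-polytope & $2m$ & $0$ & $1/(2m)$\\
quadrangle code & $(q+1)(q^3+1)$ & $\le1/(q^2-1)$ & $\le q^{-4}+\eps/(q^2-1)$\\
\bottomrule
\end{tabular}
\end{center}

Some gap between Theorems~\ref{t:simplex} and~\ref{t:cross} is necessary. For $m\ge2$, the first two energies agree at $\eps=(m-1)/(2m)$, and neither is minimal there. Indeed, let $\mu$ be uniform on the simplex, and let $z$ be the reflection of a vertex in the opposite facet. Then $\int W(z,y)\,d\mu(y)=\frac{\eps(m+2)}{m(m+1)}<I(\mu)$, so moving a little mass to $z$ lowers the energy.

\subsection{Concrete sizes}

For large $t$, condition \eqref{e:range} covers label error rates $1-p$ from $21\%$ to $28\%$ when $m=256$, from $15\%$ to $28\%$ when $m=512$, and from $7\%$ to $29\%$ when $m=2048$. Theorem~\ref{t:simplex} covers rates from $30\%$ upward in every dimension. We have not optimized the lower-order constants.

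For example, take $t=10240$, $m=512$ and $p=0.8$. Every optimal embedding for the margin loss merges each class with exactly nine others, so $\mathrm{err}(f)=9/10239$. Every minimizer of the triplet loss has $\mathrm{err}(f)\le0.46/10239$.

\section{Conclusion}

When classes greatly outnumber dimensions, label noise makes the margin loss lose class identity as well as the variation inside a class. Exact merging onto a cross-polytope begins at a label error rate of $(\frac14+o(1))m^{-1/3}$. These results concern global minimizers of the expected loss with random pairs and a shared boundary. They do not cover training dynamics, per-sample boundaries, or mining rules such as easy positive sampling. The exact minimizers remain open below the threshold and in a window of width $3/m$ below $\eps=\frac12$.

\section*{Appendix}

\subsection*{A:\quad Reduction to an energy}

\begin{proof}[Proof of Theorem~\ref{t:red}]
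Rescale so that $2\alpha=1$, and put $\gamma=\beta+\alpha$ and $D=D_{12}$. For $\gamma\le1$,
\[
\mathbb O_{mar}=\E[D\mid Y_1=Y_2]+1-\E[\min(\gamma,D)\mid Y_1\ne Y_2],
\]
which is non-increasing in $\gamma$. Restricting to $\gamma\ge1$ therefore changes neither the infimum nor the set of optimal embeddings.

Since $\PP(Y_1=Y_2)=1/t$, Bayes' rule shows that the two samples share a class with probability $\pi_s$ given $Y_1=Y_2$, and with probability $\pi_d$ given $Y_1\neq Y_2$. With $r=D-\gamma+1$ we get
\[
\mathbb O_{mar}=\E_{same}\big[\pi_sr_++\pi_d(1-r)_+\big]+(1-\pi_d)\,\E_{diff}\big[\eps r_++(1-r)_+\big],
\]
where the averages are over pairs from the same class and from different classes. The first integrand is at least $\pi_d$, with equality only at $r=0$. Put $z=\sqrt{2/\gamma}\,f$, so that $1-r=\gamma K(z(x_1),z(x_2))$. Using $r_+\ge r$, the second integrand is at least $\eps+\gamma W(z(x_1),z(x_2))$, with equality if $\gamma=1$.

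Let $F(z_1,\dots,z_t)$ be the average of $W(z_k,z_l)$ over $k\ne l$. It is continuous and coercive modulo translations, so it has a minimum $F^*$. Also $F^*>0$, because $\R^m$ contains at most $m+1$ equidistant points. Now $\E_{diff}W$ is the expectation of $F$ at independent random representatives of the classes. Hence
\[
\mathbb O_{mar}\ge\pi_d+(1-\pi_d)(\eps+\gamma F^*)\ge\pi_d+(1-\pi_d)(\eps+F^*).
\]
Equality holds exactly when $\gamma=1$, $D=0$ within classes, and the class points minimize $F$. Finally, the empirical measure of $z_1,\dots,z_t$ has energy $((t-1)F+1-\eps)/t$.
\end{proof}

From now until Appendix D, the letters $x,y,z$ denote points of $\R^m$. Let $\rho=1-\eps$ and $c=\inf I$. Let $\mu_t$ be the empirical measure of an optimal $t$-tuple, translated to have mean zero.

\begin{claim}\label{c:exist}
The infimum $c$ is attained. For any minimizer $\mu$, the potential $U(x)=\int W(x,y)\,d\mu(y)$ is at least $c$ everywhere and equals $c$ on the support of $\mu$. Moreover $I(\mu_t)\to c$, and every subsequence of $(\mu_t)$ has a further subsequence that converges weakly to a minimizer with mean zero.
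\end{claim}

\begin{proof}
By \eqref{e:split}, centered measures of bounded energy have bounded second moments. They are therefore tight, and their weak limits are centered. Since $W$ is continuous and non-negative, $I$ is weakly lower semicontinuous. So every centered minimizing sequence has a subsequence converging to a minimizer $\mu$.

Differentiating $I$ along the segment from $\mu$ to the point mass at $x$ gives $U(x)\ge c$. As $U$ is continuous and $\int U\,d\mu=c$, equality holds on the support. Sampling $t$ independent points from $\mu$ shows that $I(\mu_t)\le c+\rho/t$.
\end{proof}

\subsection*{B:\quad Minimizers of the energy}

Fix a minimizer $\mu$ with mean zero. Expectations and variances refer to $\mu$, and functions are considered on its support. A kernel $Q$ acts by $(Q\phi)(x)=\int Q(x,y)\phi(y)\,d\mu(y)$. Let $\Sigma$ be the covariance matrix of $\mu$, and let $\Lambda$ be its largest eigenvalue. Put
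\[
u=\frac1m,\qquad h(x)=\frac{\|x\|^2-1}2,\qquad \delta=2\E h=\tr\Sigma-1,\qquad g=h-\frac\delta2,\qquad V=\E g^2 .
\]
Then
\[
K(x,y)=\ip xy-h(x)-h(y)=\ip xy-g(x)-g(y)-\delta .
\]
The last four terms are orthogonal in $L^2(\mu\otimes\mu)$. This gives a form of the standard frame bound:
\begin{equation}\label{e:frame}
\iint K^2d\mu\,d\mu=\tr\Sigma^2+2V+\delta^2\ge u(1+\delta)^2+2V+\delta^2 .
\end{equation}
Minimality was not used here. By translation invariance, every compactly supported probability measure $\nu$ thus satisfies
\begin{equation}\label{e:frame2}
\iint K^2d\nu\,d\nu\ge u\,\sigma^2(\nu)^2\ge u\,(2\sigma^2(\nu)-1).
\end{equation}

Let $P=K_+$ and $N=K_-$. Denote their row sums by $A=P1$ and $B=N1$, with means $a=\E A$ and $b=\E B$. We have $B-A=\delta+g$, and Claim~\ref{c:exist} says that $\rho A+\eps B=c$. Hence
\begin{equation}\label{e:EL}
\begin{gathered}
A=a-\eps g,\qquad B=b+\rho g,\qquad a=c-\eps\delta,\qquad b=c+\rho\delta,\\
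0\le A\le c/\rho,\qquad 0\le B\le c/\eps .
\end{gathered}
\end{equation}
In particular $g$ is bounded, so the support is compact.

For a symmetric kernel $Q$, the inequality $2|\phi(x)\phi(y)|\le\phi(x)^2+\phi(y)^2$ gives
\begin{equation}\label{e:schur}
\E[\phi\,Q\phi]\le\E[\phi^2\cdot|Q|1].
\end{equation}
If $\E\phi=0$, then $\E[\phi\,K\phi]=\|\E[\phi(x)x]\|^2$. Taking $\phi(x)=\ip xe$ for a top unit eigenvector $e$ of $\Sigma$, we get $\Lambda^2\le\Lambda\sup(A+B)$. Therefore
\begin{equation}\label{e:Lambda}
\Lambda\le c/\min(\eps,\rho).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:simplex}]
For $\eps\ge\frac12$, \eqref{e:EL} and \eqref{e:Lambda} give
\[
1=\tr\Sigma+a-b\le m\Lambda+a\le(m+1)c/\rho .
\]
The simplex shows that $c\le\rho/(m+1)$, so equality holds throughout. Thus $b=0$ and $a=-\delta=1/(m+1)$. In particular $0\le K\le1$ on the support. By \eqref{e:frame}, $\iint K^2\ge1/(m+1)=\iint K$, so $K$ takes only the values $0$ and $1$ there.

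The support therefore consists of at most $m+1$ points at mutual distance $\sqrt2$. The squares of their masses sum to $a=1/(m+1)$, so $\mu$ is uniform on a regular simplex. When $m+1$ divides $t$, this is the empirical measure of a $t$-tuple, and Theorem~\ref{t:red} applies.
\end{proof}

In Claims~\ref{c:two}--\ref{c:pos} we assume
\[
6\sqrt u\le\eps\le\tfrac12-3u .
\]
The cross-polytope shows that $c\le u/2$. Put $\Delta=c/\eps$. By \eqref{e:EL} and \eqref{e:Lambda},
\begin{equation}\label{e:sizes}
A\le u,\qquad \max(b,|\delta|,\Lambda)\le\Delta\le\frac u{2\eps}\le\frac1{144}.
\end{equation}
Define
\[
d=u-2a,\qquad s=\frac{u+d_+}2,\qquad \theta=\frac u3(4\eps-1)_+,\qquad \omega(x)=2s+\theta-A(x),\qquad\bar\omega=\E\omega .
\]
Then $u/2\le s\le u$ and $\theta\le2\eps u/3$. Since $A-\frac{2u}3\le\frac u{2\rho}-\frac{2u}3=\frac{u(4\eps-1)}{6\rho}\le\theta$, we have $u/3\le\omega\le3u$. Finally, let
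\[
S(x)=\int N(x,y)^2d\mu(y),\qquad T(x)=\int K(x,y)^2d\mu(y).
\]
Since $P\le1$, we have $T\le S+A$. We will bound $\E[\omega T]$ from both sides.

\begin{claim}\label{c:two}
$\E S\le b+2b\delta+4\rho V$.
\end{claim}

\begin{proof}
We have $-K(x,y)\le\|x\|^2+\|y\|^2-1=1+2h(x)+2h(y)$. Multiplying by $N$ and integrating gives $\E S\le b+4\E[Bh]$. By \eqref{e:EL}, $\E[Bh]=b\delta/2+\rho V$.
\end{proof}

\begin{claim}\label{c:three}
$\E[\omega T]\le s^2+\theta b+\bar\omega a+\delta(b+s)^2+2\theta b\delta+(3\delta_++6u-\eps^2)V$.
\end{claim}

\begin{proof}
Let $\psi(x)=\int N(x,y)\,y\,d\mu(y)$ and $H=Nh$. Expand inner products using $\ip yz=K(y,z)+h(y)+h(z)$. Since $K\le P$, inequality \eqref{e:schur} with $Q=P$ and $\phi=N(x,\cdot)\ge0$ gives
\[
\|\psi(x)\|^2\le\int N(x,y)^2A(y)\,d\mu(y)+2B(x)H(x).
\]
Since $NK=-N^2$, we also have $\ip{\psi(x)}x=-S(x)+h(x)B(x)+H(x)$. Note that $\E H=\E[Bh]$. Expanding $\E\|\psi(x)+sx\|^2\ge0$ now yields
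\[
\E[(2s-A)S]\le s^2(1+\delta)+4s\E[Bh]+2\E[BH].
\]
Substituting $h=\delta/2+g$ and $B=b+\rho g$,
\[
2\E[BH]=\delta(b^2+\rho^2V)+2\rho bV+2\rho\,\E[g\,Ng].
\]
Because $\E g=0$, we have $\E[g\,Kg]\ge0$. So $\E[g\,Ng]\le\E[g\,Pg]\le cV/\rho$, by \eqref{e:schur} and \eqref{e:EL}. Using $b=c+\rho\delta$ in the coefficient of $V$, we obtain
\[
\E[(2s-A)S]\le s^2+\delta(b+s)^2+(3\rho^2\delta+2\rho c+2c+4\rho s)V .
\]
Add $\theta$ times Claim~\ref{c:two}. Since $c\le u/2$ and $\rho(s+\theta)\le u(1-\eps)(1+2\eps/3)\le u$,
\[
\E[\omega S]\le s^2+\theta b+\delta(b+s)^2+2\theta b\delta+(3\delta_++6u)V .
\]
The claim follows from $T\le S+A$ and $\E[\omega A]=\bar\omega a-\Var A=\bar\omega a-\eps^2V$.
\end{proof}

\begin{claim}\label{c:weighted}
$\E[\omega T]\ge u\bar\omega(1+2\delta)-\frac{37}{48}\eps^2V$.
\end{claim}

\begin{proof}
Let $\phi=\sqrt\omega$, $Z=\E\phi$ and $v=\Var\phi=\bar\omega-Z^2$. On $[u/3,\infty)$ the square root has Lipschitz constant $\sqrt{3/(4u)}$, so $uv\le\frac34\Var\omega=\frac34\eps^2V$.

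Consider the probability measure $\nu=\phi\mu/Z$. By \eqref{e:EL}, $\phi$ is an increasing function of $\|x\|^2$, so $\E[\phi\|x\|^2]\ge Z(1+\delta)$. Since $\mu$ is centered, Cauchy--Schwarz gives $\|\E[\phi(x)x]\|^2\le\Lambda v$. Hence $\sigma^2(\nu)\ge1+\delta-\Lambda v/Z^2$.

By symmetry of $K$, the inequality $\omega(x)+\omega(y)\ge2\phi(x)\phi(y)$, and \eqref{e:frame2},
\[
\E[\omega T]\ge Z^2\iint K^2d\nu\,d\nu\ge uZ^2(1+2\delta)-2u\Lambda v=u\bar\omega(1+2\delta)-uv(1+2\delta+2\Lambda).
\]
Finally $1+2\delta+2\Lambda\le37/36$ by \eqref{e:sizes}.
\end{proof}

\begin{claim}\label{c:main}
We have
\begin{equation}\label{e:main}
\frac{ud+d_+^2}2+\theta(d-\delta)+\frac{\eps^2}{16}V\le\delta^3+3\delta_+V+\frac{8u^2}\eps|\delta| .
\end{equation}
\end{claim}

\begin{proof}
Combine Claims~\ref{c:three} and~\ref{c:weighted}. As $6u\le\eps^2/6$ and $1-\frac{37}{48}-\frac16=\frac1{16}$,
\[
\bar\omega(u-a)-s^2-\theta b+\frac{\eps^2}{16}V\le\delta(b+s)^2+2\theta b\delta-2u\bar\omega\delta+3\delta_+V .
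\]
On the left, $\bar\omega=2s+\theta-a$, $b=a+\delta$, $u-a=(u+d)/2$ and $s-(u-a)=d_-/2$. Thus
\[
\bar\omega(u-a)-s^2-\theta b=\frac{d(u+d)}2-\frac{d_-^2}4+\theta(d-\delta)\ge\frac{ud+d_+^2}2+\theta(d-\delta).
\]
On the right, $b+s=\delta+(a+s)$ with $0\le a+s\le2u$. By \eqref{e:sizes} and $\eps\le\frac12$, the terms $\delta(b+s)^2-\delta^3$, $2\theta b\delta$ and $-2u\bar\omega\delta$ are at most $4$, $\frac13$ and $3$ times $u^2|\delta|/\eps$, respectively.
\end{proof}

We now split according to the sign of $\delta$.

\begin{claim}\label{c:neg}
If $\delta\le0$, then $c=u/2$ and $\mu$ is uniform on a cross-polytope of radius $1$.
\end{claim}

\begin{proof}
Here $d=u-2c+2\eps\delta\ge2\eps\delta\ge\delta$. So \eqref{e:main} gives $\eps^2V/16\le(\eps u+8u^2/\eps)|\delta|$, and
\[
V\le16\,\frac u\eps\Big(1+\frac{8u}{\eps^2}\Big)|\delta|\le\frac{16}{72}\cdot\frac{11}9\,|\delta|\le0.3|\delta| .
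\]
Put $\kappa=1-2\eps\ge6u$. Then $a+b=2c+\kappa\delta$ and $4\rho-2=2\kappa$. By \eqref{e:frame} and Claim~\ref{c:two},
\[
u(1+2\delta)+2V\le\E T\le a+b+4\rho V .
\]
Therefore
\[
0\le u-2c\le-(\kappa-2u)|\delta|+2\kappa V\le-(0.4\kappa-2u)|\delta|\le-0.4u|\delta| .
\]
Hence $\delta=0$, $V=0$ and $c=u/2$.

The support thus lies on the unit sphere, where $K(x,y)=\ip xy$. We get
\[
u\le\tr\Sigma^2=\iint K^2\le\iint|K|=a+b=u .
\]
So $\Sigma$ is $u$ times the identity, and all inner products on the support lie in $\{0,\pm1\}$. After a rotation, the support is contained in $\{\pm e_i\}$ and each antipodal pair has mass $u$. Since the mean is zero, each point has mass $u/2$.
\end{proof}

\begin{claim}\label{c:pos}
If $\delta>0$, then $r=\delta/\Delta\in(0,1]$ satisfies $a=c(1-r)$ and
\begin{equation}\label{e:pos}
0\le\Big(1-\frac{2c}u\Big)(1-r)\le r(1+r)\Big[\frac{\Delta^3}{u^2}-1+\frac{10u}{\eps^2}+\frac\theta{\eps u}\Big].
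\end{equation}
\end{claim}

\begin{proof}
The formula for $a$ is in \eqref{e:EL}. Let $\Omega=\{h<0\}$. Since $K\le P$ and $A\le u$,
\[
0\le\Big\|\int_\Omega x\,d\mu\Big\|^2=\iint_{\Omega\times\Omega}K\,d\mu\,d\mu-2\mu(\Omega)\E h_-\le\mu(\Omega)(u-2\E h_-).
\]
Thus $\E h_-\le u/2$, and so $\E[Ah]\ge-u^2/2$. On the other hand, $\E[Ah]=a\delta/2-\eps V$ and $a=\eps(\Delta-\delta)$. This gives
\[
V\le\frac{\delta(\Delta-\delta)}2+\frac{u^2}{2\eps}.
\]
The right side of \eqref{e:main} is therefore at most $\frac12\Delta^3r^2(3-r)+10u^2\delta/\eps$.

For the left side, $d=ur+(u-2c)(1-r)\ge ur$. So the left side is at least
\[
\tfrac12u^2r(1+r)+\tfrac12u(u-2c)(1-r)-\theta\delta .
\]
Now multiply by $2/u^2$. Use $\delta\le ru/(2\eps)$, $r\le r(1+r)$, and $r^2(3-r)\le r(1+r)$, the last of which is $r(1-r)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cross}, parts 1 and 2]
Under \eqref{e:range}, we show that the bracket in \eqref{e:pos} is negative. Recall that $\Delta^3/u^2\le u/(8\eps^3)$ and $u\le\eps^2/36$.

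If $\eps>\frac14$, the bracket is at most $\frac1{72}-1+\frac{10}{36}+\frac23<0$. If $\eps\le\frac14$, then $\theta=0$. Write $\eps=u^{1/3}(\frac12+\tau)$ with $\tau>7u^{1/3}$. Then
\[
\eps^3-\frac u8\ge\frac{3\tau}2\,u\Big(\frac12+\tau\Big)>10u\eps ,
\]
and again the bracket is negative.

So $\delta>0$ is impossible, and Claim~\ref{c:neg} proves part 1. When $2m$ divides $t$, these minimizers are empirical measures of $t$-tuples. Part 2 then follows from Theorem~\ref{t:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
First let $\eps=\frac\zeta2u^{1/3}$. For large $m$, Claims~\ref{c:neg} and~\ref{c:pos} apply, with $\theta=0$. Let $q$ be the largest prime power with $q^3-q^2+q\le m$. If equality holds, put $\xi=m^{-1/3}$. Otherwise put $\xi=m^{-0.158}$.

In both cases $q\ge(1-\xi)m^{1/3}$. In the first case this is clear. In the second it holds because $[n-n^{0.525},n]$ contains a prime for every large real $n$~\cite{bhp}. The quadrangle code of Section~\ref{s:ex} now gives, with absolute implied constants,
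\[
\Delta\le\frac1{q^2-1}+\frac1{\eps q^4}\le u^{2/3}(1+O(\xi)).
\]
Hence $2c/u\le\zeta(1+O(\xi))\le(1+\zeta)/2$ for $m\ge m_0(\zeta)$. By Claim~\ref{c:neg}, $\delta>0$. The bracket in \eqref{e:pos} is at most $O(\xi)$, so $1-r=O(\xi/(1-\zeta))$. Every minimizer therefore satisfies
\begin{equation}\label{e:a}
a=c(1-r)=O\big(u\xi/(1-\zeta)\big).
\end{equation}

Next, let $a',\delta'$ belong to a minimizer at a noise level $0<\eps'<\eps$. By \eqref{e:split},
\[
a'+\eps'\delta'\le a+\eps'\delta,\qquad a+\eps\delta\le a'+\eps\delta' .
\]
Multiplying these by $\eps$ and $\eps'$ and adding gives $a'\le a$. So \eqref{e:a} holds for all the noise levels in the theorem.

The diagonal of $\R^m\times\R^m$ is closed, and $K=1$ on it. So if $\mu_t\to\mu$ weakly along a subsequence, the corresponding optimal embeddings satisfy $\limsup\mathrm{col}(f)\le\iint K_+\,d\mu\,d\mu=a$. Claim~\ref{c:exist} and \eqref{e:a} give both bounds, after enlarging $m_0$ and $C$.
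\end{proof}

\subsection*{C:\quad An arbitrary number of classes}

Fix $m$ and $\eps$ satisfying \eqref{e:range}. In particular $m\ge3$. In this appendix, $C$ denotes constants that depend only on $m$ and $\eps$. We use the identity
\begin{equation}\label{e:diff}
K(x,y)-K(x',y)=\big\langle x-x',\,y-\tfrac12(x+x')\big\rangle
\end{equation}
and the following quantitative form of the rigidity of the cross-polytope.

\begin{claim}\label{c:rigid}
Let $\|x_i^\pm\mp e_i\|\le\eta$ for $i=1,\dots,m$, with $\eta$ small enough. Put
\[
R=\sum_{i<j}\ \sum_{\sigma,\tau\in\{+,-\}}|K(x_i^\sigma,x_j^\tau)|,\qquad n_i=-1-K(x_i^+,x_i^-).
\]
Then $|n_i|\le CR$ and $\sum_in_i\ge-(\frac1{m-1}+C\eta)R$. If $R=0$, the points form a cross-polytope of radius $1$.
\end{claim}

\begin{proof}
Let $M_i=x_i^++x_i^-$. By \eqref{e:diff}, $|\ip{x_k^+-x_k^-}{M_j-M_k}|\le R$ for all $j,k$. Hence $|\ip{x_k^+-x_k^-}{M_i-M_j}|\le2R$ for all $i,j,k$. The vectors $x_k^+-x_k^-$ are close to $2e_k$, so $\|M_i-M_j\|\le CR$. Also $\|M_i-M_j\|\le4\eta$.

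For $i\ne j$, Euler's quadrilateral identity reads
\[
n_i+n_j=-\sum_{\sigma,\tau}K(x_i^\sigma,x_j^\tau)-\tfrac12\|M_i-M_j\|^2 .
\]
Using it for the three pairs in a triple of indices gives $|n_i|\le CR$. Summing it over all $i<j$ gives the second bound. If $R=0$, the segments $[x_i^-,x_i^+]$ have a common midpoint and length $2$, and they are pairwise orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cross}, part 3]
By Claim~\ref{c:exist} and part 1, it suffices to treat a sequence $t\to\infty$ along which $\mu_t$ converges weakly to the uniform measure $\mu$ on $\{\pm e_i\}$. The potential of $\mu$ is
\[
U(z)=\int K_+(z,y)\,d\mu(y)+\tfrac\eps2(\|z\|^2-1).
\]
It is affine in $\eps$, and it is at least $1/(2m)$ throughout the open interval \eqref{e:range}. So $U(z)=1/(2m)$ forces $\|z\|=1$. On the unit sphere $U(z)=\|z\|_1/(2m)$. Thus $U$ attains its minimum only at the vertices $\pm e_i$.

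Since $I(\mu_t)\to I(\mu)$ and $K_+$ is bounded and continuous, \eqref{e:split} gives $\sigma^2(\mu_t)\to1$. As $K_+$ is also Lipschitz, the potentials $U_t$ of $\mu_t$ converge to $U$ uniformly. Moving one point $z_k$ of the optimal tuple to $e_1$ cannot lower the energy, so $U_t(z_k)\le U_t(e_1)+\rho/t$. Since $U$ is continuous and coercive, all the points lie within $\eta$ of the vertices, where $\eta\to0$. Enlarging $\eta$, we may also assume that each of the $2m$ clusters has mass within $\eta$ of $1/(2m)$.

Let $\mu_t^0$ be obtained by moving each point to its vertex. Draw $x_i^\pm$ independently from the clusters, and define $R$ and $n_i$ as in Claim~\ref{c:rigid}. We compare $I(\mu_t)$ with $I(\mu_t^0)$ over three types of pairs.
\begin{enumerate}
\item For orthogonal clusters, $W\ge\eps|K|$, while $W=0$ at the vertices. These pairs contribute at least $(\frac\eps{2m^2}-C\eta)\E R$ to the difference.
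\item For antipodal clusters, $W=\eps(1+n_i)$, while $W=\eps$ at the vertices. By Claim~\ref{c:rigid}, these pairs contribute at least $-(\frac\eps{2m^2(m-1)}+C\eta)\E R$.
\item For $x,x'$ drawn independently from one cluster, $W=\rho-\frac\rho2\|x-x'\|^2$, while $W=\rho$ at a vertex. Say the vertex is $e_1$, and apply \eqref{e:diff} with $y=x_j^\pm$ for $j>1$. The vectors $\pm e_j-e_1$ span $\R^m$, so $\|x-x'\|\le C\sum_y(|K(x,y)|+|K(x',y)|)$. Together with $\|x-x'\|\le2\eta$, this shows that these pairs contribute at least $-C\eta\,\E R$.
\end{enumerate}
By optimality of $\mu_t$,
\[
0\ge I(\mu_t)-I(\mu_t^0)\ge\Big(\frac\eps{2m^2}\cdot\frac{m-2}{m-1}-C\eta\Big)\E R .
\]
So $\E R=0$ for large $t$. By the estimate in item 3, each cluster is then a single point. By Claim~\ref{c:rigid}, these points form a cross-polytope of radius $1$. Theorem~\ref{t:red} completes the proof.
\end{proof}

\subsection*{D:\quad The triplet loss}

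\begin{proof}[Proof of Theorem~\ref{t:trip}]
As in~\cite{levi}, pair each triplet with the one obtained by exchanging $x_2$ and $x_3$. Put $G=D_{13}-D_{12}$. Given the three samples, the weight of a triplet is $\PP(Y_1=Y_2)-\PP(Y_1=Y_2=Y_3)$. There are two cases.
\begin{enumerate}
\item Both or neither of $x_2,x_3$ lie in the class of $x_1$. The two triplets then have the same weight $w$. They contribute $w[(\alpha-G)_++(\alpha+G)_+]\ge2\alpha w$, with equality when $|G|\le\alpha$.
\item One of the two triplets is clean, say the first. Their weights satisfy $w_1-w_2=\pi_s-\pi_d$ and $0<w_2\le\pi_d$. They contribute
\[
w_1(\alpha-G)_++w_2(\alpha+G)_+\ge2\alpha w_2+(\pi_s-\pi_d)(\alpha-G)_+ .
\]
\end{enumerate}
The terms of case 2 with $x_1=x_2$ make the objective coercive modulo translations, so minimizers exist.

Let $\tau=2\sqrt{(\ln t)/m}\le\frac13$. By Hoeffding's inequality and a union bound, there are $t$ vectors in $\{\pm m^{-1/2}\}^m$ whose pairwise inner products have absolute value at most $\tau$. Since $(1+\tau)/(1-\tau)\le1+3\tau$, rescaling them gives a class-collapsing embedding with $\alpha\le D\le(1+3\tau)\alpha$ between different classes. This embedding attains equality in case 1, and it pays at most $(2+3\tau)\alpha w_2$ in case 2.

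Comparing a minimizer $f$ with it, and averaging over clean triplets, we find
\[
(\pi_s-\pi_d)\,\alpha\,\mathrm{err}(f)\le(\pi_s-\pi_d)\,\E_{clean}(\alpha-G)_+\le3\tau\alpha\pi_d .
\]
The theorem follows because $\pi_d/(\pi_s-\pi_d)=\eps/((1-\eps)(t-1))$.
\end{proof}

\end{document}
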